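# Manifold Regularization for SIR: Dimension-Free Root-n Convergence with 4/3 Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the convergence rate of the graph Laplacian regularization for sliced inverse regression (SIR). Bian and Tao obtained the rate root-n under a finite fourth moment, with a constant that grows with the dimension. For the heat kernel, the ε-neighborhood kernel, and every kernel with at least inverse-square decay, we show that a moment of order 4/3 suffices and that no smaller order does. After a tuning-free deletion of at most $n$ edges, 4/3 moments of the one-dimensional projections give the rate root-n in Frobenius norm, with no dependence on the dimension. This rate is minimax optimal. Without the deletion, we find the exact worst-case rate, which is root-n in all dimensions precisely when the order of the moment is at least 8/3. We also obtain the exact almost sure rate.

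## 1 Introduction

Sliced inverse regression [15] looks for a few linear projections of a predictor $x\in\mathbb R^p$ that carry its information about a response. To bring local geometry and unlabeled data into this method, Bian and Tao [4] added a manifold regularization [2]. It is built from two matrices $Q$ and $S$, the quadratic forms of the graph Laplacian and of the degree matrix. Their Theorems 3.1 and 3.2 state that both converge at rate root-n if the kernel is bounded and $E|x|^4<\infty$. Convergence for the ε-neighborhood kernel goes back to [12].

Two questions remain. The first is whether the fourth moment is needed. The second concerns the dimension: the argument of [4] bounds the error by a multiple of $(E|x|^4/n)^{1/2}$, which is at least $p/\sqrt n$ for standardized predictors.

We answer both. A remote point can have a large effect on $S$ only if other points lie near it, and moments of one-dimensional projections limit how often this happens in any dimension. The remaining difficulty comes from very small accidental groups of remote points, and we remove the edges inside such groups.

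The closest general results concern U-statistics. Hoeffding's theory [13] assumes a square integrable pair function, as do the robust matrix estimators of [16]. For limit theorems, a moment of order 4/3 of the pair function is enough, provided its conditional mean is square integrable [11, 14]. That exponent differs from ours: the pair function here is quadratic in the predictors, and bounding the kernel by one leads back to $E|x|^4<\infty$. For covariance matrices, the operator norm rates of [1, 17] use at least four moments and grow with the dimension or the effective rank. Recent rates for graph Laplacians concern their spectra, on compact manifolds [6, 10] or under doubling and Poincaré conditions [8]. We impose no geometric condition on the distribution.

Section 2 defines the regularization and its pruned version. Section 3 states the convergence theorems, and Section 4 transfers them to the objective on the Grassmann manifold. Section 5 gives the examples that prove optimality. Section 6 proves the lemmas, and Section 7 concludes.

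## 2 Manifold Regularization for SIR

Let $x,y,x_1,\dots,x_n$ be independent with law $P$ on $\mathbb R^p$, where $n\ge4$, and let $X=[x_1,\dots,x_n]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

### 2.1 Regularized Sliced Inverse Regression

Given a kernel $\phi$, put $W_{ij}=\phi(|x_i-x_j|)$ for $i\ne j$, and $W_{ii}=0$. Let $D$ be the diagonal matrix of row sums, let $L=D-W$, and define

$$Q=\frac{XLX^T}{n(n-1)},\qquad S=\frac{XDX^T}{n(n-1)}.$$

The regularized SIR of [4] maximizes

$$\operatorname{tr}\big((B^T\Sigma B)^{-1}B^T\Gamma B\big)-\eta\operatorname{tr}\big((B^TSB)^{-1}B^TQB\big) \tag{1}$$

over $p\times k$ matrices $B$. Here $\Sigma$ is the sample covariance, $\Gamma$ is the covariance of the slice means, and $\eta>0$. In [4] the graph has loops, $W_{ii}=1$. This leaves $Q$ unchanged and adds $\sum_i x_ix_i^T/(n(n-1))$ to $S$. Our finite-sample bounds are for the graph without loops, while the expansion in Theorem 3.4 covers both conventions.

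### 2.2 Pruning the Graph

Call two points *close*, written $x\sim y$, if

$$|x-y|<\tfrac12\max(|x|,|y|).$$

Close points are nonzero and make an angle less than $\pi/6$. With $u(x)=x/|x|$, they satisfy

$$\tfrac12|x|<|y|<2|x|,\qquad u(x)^Tu(y)>\sqrt3/2. \tag{2}$$

Let $N_i=\#\{j\ne i:x_j\sim x_i\}$, and call $i$ a *core* vertex if $N_i\ge3$. The idea of a core vertex is borrowed from density-based clustering [9].

**Pruning rule.** Delete the edge $\{i,j\}$ if $x_i\sim x_j$ and neither endpoint is core.

Let $Q^\circ$ and $S^\circ$ be the matrices of the pruned graph. The rule involves neither the kernel nor any moment of $P$. Each vertex loses at most two edges, so at most $n$ edges are deleted.

## 3 Convergence of the Regularization

We measure the tails through one-dimensional projections:

$$\sigma_q=\sup_{|\beta|=1}\big(E|\beta^Tx|^q\big)^{1/q}.$$

This quantity is nondecreasing in $q$, and it is finite exactly when $E|x|^q$ is. For standardized predictors, $\sigma_{4/3}\le\sigma_2=1$ in every dimension.

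**Conditions 3.1** *The kernel is measurable, $\phi(0)=1$, and $|\phi(t)|\le\min(1,h^2/t^2)$ for some $h>0$. Moreover, $\sigma_q<\infty$ for some $1<q\le4$.*

Both kernels named in [4] qualify: take $h=1$ for $e^{-t^2}$ and $h=\varepsilon$ for $1(t<\varepsilon)$.

For a symmetric function $F$, write $U(F)=\frac1{n(n-1)}\sum_{i\ne j}F(x_i,x_j)$. Then $Q=U(G)$ and $S=U(H)$, where

$$G=\tfrac12\phi(|x-y|)(x-y)(x-y)^T,\qquad H=\tfrac12\phi(|x-y|)(xx^T+yy^T).$$

The limits $\bar Q=EG$ and $\bar S=EH$ are those of [4]. We split $H$ into $H_1=H\,1(x\sim y)$ and $H_0=H-H_1$. Accordingly,

$$S=U_0+U_1,\qquad S^\circ=U_0+U_1^\circ,$$

where $U_0=U(H_0)$, $U_1=U(H_1)$, and $U_1^\circ$ omits the deleted edges from $U_1$.

Hoeffding's variance formula [13], summed over the entries, gives

$$E\|U(F)-EF\|^2\le\frac4nE\|E(F\mid x)\|^2+\frac4{n^2}E\|F\|^2. \tag{3}$$

Under Conditions 3.1, $\|G\|\le h^2/2$ and $\|H_0\|\le4h^2$. Hence

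$$E\|Q-\bar Q\|^2+E\|U_0-EU_0\|^2\le Ch^4/n. \tag{4}$$

The work lies in $U_1$, which is governed by the local mass $m(x)=P\{y:y\sim x\}$.

**Lemma 3.1** *The following hold whenever $\sigma_q<\infty$.*

*(a) For $q\ge1$ and every $x$, we have $m(x)|x|^q\le(3\sigma_q)^q$.*

*(b) For $1\le q\le4/3$ and $3\le s\le4$, we have $E[m(x)^{s-1}|x|^{qs}]\le C\sigma_q^{qs}$.*

*(c) For $1\le q<2$, we have $E[m(x)|x|^{2q}]\le C\sigma_q^{2q}p^{q-1}$.*

*(d) For $1<q\le2$, $q'=q/(q-1)$, and real $f$ with $E[|f(x)||x|^2]<\infty$,*

$$\|E[f(x)xx^T]\|\le2\sigma_q\big(E[|f(x)|^{q'}|x|^{q'}]\big)^{1/q'}.$$

Part (c) with $q=1$ shows that $\bar S$ exists. The central case of (b) is $E[m(x)^2|x|^4]\le C\sigma_{4/3}^4$, which takes the place of the fourth moment and does not involve $p$.

**Lemma 3.2** *Under Conditions 3.1 with $q\le4/3$,*

$$\big(E\|U_1^\circ-EU_1\|^2\big)^{1/2}\le C\sigma_q^2n^{2/q-2}.$$

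For the unpruned graph, define

$$\rho_q(n,p)=\begin{cases}\min(1,\,p/n^2)^{1-1/q},&1<q\le2,\\[2pt] \min\big(p^{1-q/4}/n,\ n^{4/q-2}\big),&2\le q\le4.\end{cases}$$

**Lemma 3.3** *Under Conditions 3.1, $E\|U_1-EU_1\|\le C\sigma_q^2\big(n^{-1/2}+\rho_q(n,p)\big)$.*

These lemmas are proved in Section 6. They give our main theorem.

**Theorem 3.1** *Under Conditions 3.1 with $q\le4/3$, in every dimension $p$,*

$$\big(E\|Q^\circ-\bar Q\|^2+E\|S^\circ-\bar S\|^2\big)^{1/2}\le C\big(h^2n^{-1/2}+\sigma_q^2n^{2/q-2}\big).$$

*In particular, whenever $\sigma_{4/3}<\infty$, the left side is at most*

$$\frac{C\,(h^2+\sigma_{4/3}^2)}{\sqrt n}.$$

*Proof.* At most $n$ edges are deleted, so $\|Q^\circ-Q\|\le h^2/(n-1)$. Combine this with (4) and Lemma 3.2. ∎

**Theorem 3.2** *Under Conditions 3.1,*

$$E\|Q-\bar Q\|+E\|S-\bar S\|\le C\frac{h^2+\sigma_q^2}{\sqrt n}+C\sigma_q^2\rho_q(n,p).$$

*Proof.* Combine (4) and Lemma 3.3. ∎

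Both rates are exact, for every nonnegative kernel.

**Theorem 3.3** *Let $\phi\ge0$ be a kernel as in Conditions 3.1, let $1<q\le4$, and let $\sigma\ge h$. Let $\mathcal P$ consist of the laws on $\mathbb R^p$ with $\sigma_q\le\sigma$. Up to absolute constants, for all $n\ge4$ and $p\ge1$,*

$$\inf_{\hat S}\sup_{P\in\mathcal P}E\|\hat S-\bar S\|\asymp\sigma^2n^{-\min(1/2,\ 2-2/q)}, \tag{5}$$

$$\sup_{P\in\mathcal P}E\|S-\bar S\|\asymp\sigma^2\big(n^{-1/2}+\rho_q(n,p)\big). \tag{6}$$

*The infimum is over all estimators, and $S^\circ$ attains the rate (5).*

*Proof.* The upper bounds are Theorems 3.1 and 3.2. The lower bounds are proved in Sections 5.1 and 5.2. ∎

Table 1: Dimensions in which the worst-case error is $O(n^{-1/2})$.

| Order of the moment | Unpruned $S$ | Pruned $S^\circ$ |
|---|---|---|
| $1<q<4/3$ | none | none, as for every estimator |
| $4/3\le q\le2$ | $p=O(n^{(3q-4)/(2q-2)})$ | all $p$ |
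| $2\le q<8/3$ | $p=O(n^{2/(4-q)})$ | all $p$ |
| $q\ge8/3$ | all $p$ | all $p$ |

Finally, we fix $P$ and allow slower decay of the kernel. The case $a=0$ below has exactly the hypotheses of [4].

**Theorem 3.4** *Let $\phi$ be measurable with $\phi(0)=1$ and $|\phi(t)|\le\min(1,(h/t)^a)$, where $0\le a\le2$. Put $q_a=\max(4/3,\,4-2a)$.*

*(i) If $E|x|^{q_a}<\infty$, then $g(x)=2(E(H\mid x)-\bar S)$ is square integrable and, with or without loops,*

$$S-\bar S=\frac1n\sum_{i=1}^ng(x_i)+o(n^{-1/2})\quad\text{almost surely}. \tag{7}$$

*Thus $\sqrt n(S-\bar S)$ is asymptotically normal, and each entry satisfies*

$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\,|(S-\bar S)_{jl}|=\big(Eg_{jl}(x)^2\big)^{1/2}\quad\text{almost surely}. \tag{8}$$

*The same holds for $Q$, with $G,\bar Q$ in place of $H,\bar S$, as soon as $E|x|^{4-2a}<\infty$.*

*(ii) Suppose $\phi\ge0$. If $a<4/3$, suppose also that $\liminf_{t\to\infty}t^a\phi(t)>0$. Then there is a law on $\mathbb R$, with finite moments of all orders below $q_a$, for which $\sqrt n(S-\bar S)$ is not bounded in probability.*

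*Proof.* We have $\|H_0\|\le(2h)^a\max(|x|,|y|)^{2-a}$ and $\|G\|\le h^a|x-y|^{2-a}$. Both are square integrable when $E|x|^{4-2a}<\infty$.

By (2), $\|H_1\|\le4|x|^2\,1(x\sim y)$. Parts (b) and (c) of Lemma 3.1 with $q=4/3$ therefore give $E\|E(H_1\mid x)\|^2<\infty$ and $E\|H_1\|^{4/3}<\infty$.

We now use the strong law of Giné and Zinn [11]: if $F$ is real and symmetric, $E(F\mid x)=0$ and $E|F|^{4/3}<\infty$, then $\sum_{i\ne j\le n}F(x_i,x_j)=o(n^{3/2})$ almost surely. Applied to the entries of $H-E(H\mid x)-E(H\mid y)+\bar S$, it yields (7). The argument for $Q$ is the same.

The loops are negligible, because $\sum_{i\le n}|x_i|^2=o(n^{3/2})$ almost surely by the Marcinkiewicz–Zygmund law. The classical central limit theorem and law of the iterated logarithm complete (i). Part (ii) is proved in Section 5.3. ∎

**Remark 3.1** The theorems of [4] are worded as almost sure $O(n^{-1/2})$ bounds, whereas their proofs establish this rate in mean square. By (8), the almost sure wording fails unless $g=0$. For instance, $g\ne0$ for the heat kernel and $P=N(0,1)$, since $E(H\mid x)$ is positive and vanishes at infinity.

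## 4 Optimization on the Grassmann Manifold

The penalty in (1) depends only on the span of $B$. We control it uniformly over subspaces, allowing an optional ridge $\xi\ge0$. Put

$$R(B)=\operatorname{tr}\big((B^T(S^\circ+\xi I)B)^{-1}B^TQ^\circ B\big),$$

and define $\bar R$ in the same way from $\bar S$ and $\bar Q$. For $\lambda>0$, let

$$\mathcal G_\lambda=\{B:B^TB=I_k,\ B^T(\bar S+\xi I)B\succeq\lambda I_k\}.$$

If $\phi\ge0$ and $\xi\ge\lambda$, this set represents the entire Grassmann manifold.

**Theorem 4.1** *Assume Conditions 3.1 with $q=4/3$ and $\phi\ge0$. For $0<\delta<1$, put $\Delta=C(h^2+\sigma_{4/3}^2)/\sqrt{\delta n}$. If $\Delta<\lambda$, then with probability at least $1-\delta$,*

$$\sup_{B\in\mathcal G_\lambda}|R(B)-\bar R(B)|\le\sqrt k\,\Delta/\lambda.$$

*Proof.* By Theorem 3.1 and Chebyshev's inequality, $2\|S^\circ-\bar S\|+\|Q^\circ-\bar Q\|\le\Delta$ with probability at least $1-\delta$.

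Change the basis of the span of $B$ so that $B^T(\bar S+\xi I)B=I$. Then $\|B\|_{\rm op}^2\le1/\lambda$. Put $M=B^T(S^\circ+\xi I)B$ and $V=B^TQ^\circ B$. The matrix $M$ is positive definite because $\Delta<\lambda$. Nonnegative weights give $0\preceq L\preceq2D$, also after pruning, so $\|M^{-1/2}VM^{-1/2}\|\le2\sqrt k$. The claim follows by applying Cauchy–Schwarz to

$$R(B)-\bar R(B)=\operatorname{tr}\big((I-M)M^{-1/2}VM^{-1/2}\big)+\operatorname{tr}\big(B^T(Q^\circ-\bar Q)B\big).\qquad∎$$

Consequently, a maximizer over $\mathcal G_\lambda$ of (1) with penalty $R$ is within $2\eta\sqrt k\Delta/\lambda$ of optimal for the same problem with the population penalty $\bar R$.

## 5 Extremal Examples

### 5.1 Two Atoms

We prove the lower bound in (5). For $P_w=(1-w)\delta_0+w\delta_{\tau e_1}$,

$$\bar S_{11}=\tau^2\big[(1-\phi(\tau))w^2+\phi(\tau)w\big].$$

If $w<w'$ and $w+w'\le1$, the two values of $\bar S_{11}$ differ by at least $\tau^2(w'^2-w^2)$. We use two choices, both within $\mathcal P$.

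- Take $w=0$, $w'=1/(2n)$ and $\tau=\sigma n^{1/q}$. The difference is at least $\sigma^2n^{2/q-2}/4$. The laws of the samples are within total variation $nw'=1/2$.
- Take $w=1/4$, $w'=w+1/(4\sqrt n)$ and $\tau=\sigma$. The difference is at least $\sigma^2/(8\sqrt n)$. The Kullback–Leibler divergence of the samples is at most $n(w'-w)^2/(w(1-w))=1/3$, so their total variation is below $1/2$ by Pinsker's inequality.

In each case, Le Cam's two-point inequality bounds the minimax risk below by a constant times the difference. ∎

### 5.2 Many Rare Clusters

We prove the lower bound in (6). By (5), its left side is at least $c\sigma^2/\sqrt n$. By (4), it is also at least $\sup_{\mathcal P}E\|U_1-EU_1\|-C\sigma^2/\sqrt n$. It therefore suffices to show either that $\rho_q\le C/\sqrt n$, or that $E\|U_1-EU_1\|\ge c\sigma^2\rho_q$ for some $P\in\mathcal P$.

Let $P$ put mass $w$ on each of $J$ nonzero points $z_j$, no two of them close, and the remaining mass at zero. Assume $1/(n\sqrt J)\le w\le\min(1/n,1/J)$. If $\nu_j$ counts the samples at $z_j$, then

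$$U_1-EU_1=\frac1{n(n-1)}\sum_jY_jz_jz_j^T,\qquad Y_j=\nu_j(\nu_j-1)-n(n-1)w^2.$$

We have $Y_j\ge1$ whenever $\nu_j\ge2$. The number $K$ of such indices satisfies

$$EK\ge J\tbinom n2w^2(1-w)^{n-2}\ge cJn^2w^2\ge c.$$

Multinomial counts are negatively associated, so $\operatorname{Var}K\le EK$. The Paley–Zygmund inequality now gives

$$E|Y|\ge E\sqrt K\ge c\,nw\sqrt J. \tag{9}$$

*The case $q\le2$.* Take $J=\min(p,n^2)$, $w=1/(n\sqrt J)$ and $z_j=\tau e_j$, with $\tau^2=\sigma^2n^{2/q}J^{1-1/q}$. Then $\sigma_q^q=w\tau^qJ^{1-q/2}=\sigma^q$. By (9), the error is at least $c\tau^2/n^2=c\sigma^2\rho_q$.

*The case $q>2$.* Let $d=\min(p,\lfloor n^{4/q}\rfloor)$, so that $\rho_q\asymp d^{1-q/4}/n$. If $d\le d_0n$, for a large absolute constant $d_0$, then $\rho_q\le C/\sqrt n$. Otherwise take $J=\lceil d^{q/2}\rceil$ and $w=1/J$, noting that $n\le J\le\min(n^2,d^2)$.

Choose independent uniform sign vectors $\zeta_1,\dots,\zeta_J\in\mathbb R^d$, as in the random embeddings of [3]. Comparison with Gaussian entries and Chevet's inequality [18] give

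$$E\sup_{|\beta|=1}\Big(\sum_j|\beta^T\zeta_j|^q\Big)^{1/q}\le C(\sqrt d+J^{1/q})\le2CJ^{1/q}.$$

Also, $\Pr(\zeta_i^T\zeta_j>d/2)\le e^{-d/8}$ for $i\ne j$. Hence, with probability at least $23/24$, the supremum is at most $C_0J^{1/q}$ and no two of the vectors are close. Call such a choice good.

For fixed $Y$, let $Z$ be the sum of the squared off-diagonal entries of $\sum_jY_j\zeta_j\zeta_j^T$. Each entry is a Rademacher sum, so $EZ=d(d-1)|Y|^2$ and $EZ^2\le3(EZ)^2$. Thus $Z\ge EZ/2$ with probability at least $1/12$, and

$$E_\zeta\Big[1(\text{good})\,\Big\|\sum_jY_j\zeta_j\zeta_j^T\Big\|\Big]\ge cd|Y|.$$

The law of the multinomial counts does not depend on $\zeta$. Averaging over it yields one good choice with $E\|\sum_jY_j\zeta_j\zeta_j^T\|\ge cd\,E|Y|$. Set $z_j=\sigma\zeta_j/C_0$. Then $P\in\mathcal P$, and by (9) the error is at least $c\sigma^2d/(n\sqrt J)\ge c'\sigma^2\rho_q$. ∎

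### 5.3 A Single Heavy-Tailed Law

We prove Theorem 3.4(ii). Put mass $1/2$ at zero and mass $2^{-l}$ at $\tau_l=l\,2^{l/q_a}$ for each $l\ge2$. All moments of order below $q_a$ are finite. These include the orders $1$ and $2-a$, so $\bar S$ is finite.

Suppose that $\sqrt n(S-\bar S)$ is bounded in probability, and take $n=2^l$. With probability at least $c$, exactly two samples equal $\tau_l$. Given this event and their positions, the other samples have law $P^{n-2}$ conditioned on avoiding $\tau_l$, an event of probability at least $1/e$.

Hence there is a constant $K$ such that, for large $l$ and with conditional probability at least $1/2$, two things hold: the statistic computed from those $n-2$ samples is at least $\bar S-K/\sqrt n$, and at least $n/4$ of them are zero. All summands are nonnegative, so on this event

$$S\ge\bar S-O(n^{-1/2})+\frac{\tau_l^2}{n^2}+\frac{\tau_l^2\phi(\tau_l)}{2n}.$$

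If $a\ge4/3$, then $\tau_l^2/n^2=l^2/\sqrt n$. If $a<4/3$, the last term is at least a positive multiple of $l^{2-a}/\sqrt n$. Either case contradicts boundedness in probability. ∎

## 6 Proofs of Lemmas

**Proof of Lemma 3.1** If $y\sim x$, then (2) gives $u(x)^Ty>|x|/3$. Markov's inequality proves (a).

The other parts start from a classical property of Hilbert–Schmidt operators, from the circle of ideas around Orlicz's theorem [7]. Let $1\le q\le2$, let $F$ be a $p\times p$ matrix, and let $v$ be an independent standard Gaussian vector. Since $|Fx|=\sqrt{\pi/2}\,E_v|v^TFx|$, Jensen's inequality gives

$$E|Fx|^q\le(\pi/2)^{q/2}\sigma_q^q\,E|F^Tv|^q\le(2\sigma_q\|F\|)^q. \tag{10}$$

For $\|F\|=1$, bound $|E[f(x)x^TFx]|$ by $E[|f(x)||x||Fx|]$. Hölder's inequality and (10) then prove (d).

For (b) and (c), let $1\le q<2$. The case $\sigma_q=0$ is trivial, and closeness is scale invariant, so assume $\sigma_q=1$. For $l\in\mathbb Z$, define

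$$\Omega_l=\{x:2^l\le|x|<2^{l+1}\},\qquad T_l=E\big[u(x)u(x)^T1(x\in\Omega_l)\big].$$

Let $t_{lj}$ be the eigenvalues of $T_l$, let $e_{lj}$ be a corresponding orthonormal basis, and put $\alpha_{lj}=2^{lq}t_{lj}$.

*Step 1: bounds on $\alpha$.* Take finitely supported $b_{lj}\ge0$ with $\sum b_{lj}^2=1$. The matrix $F=(\sum_{l,j}b_{lj}^2e_{lj}e_{lj}^T)^{1/2}$ has $\|F\|=1$. For $x\in\Omega_l$ and $u=u(x)$, concavity and the identity $\sum_j(e_{lj}^Tu)^2=1$ give

$$|Fx|^q\ge2^{lq}\Big(\sum_jb_{lj}^2(e_{lj}^Tu)^2\Big)^{q/2}\ge2^{lq}\sum_jb_{lj}^q(e_{lj}^Tu)^2.$$

Taking expectations and using (10), we get $\sum\alpha_{lj}b_{lj}^q\le4$. Let $\gamma=2/(2-q)$, the exponent conjugate to $2/q$. Duality, and (10) with $F=I$, give respectively

$$\|\alpha\|_{\ell^\gamma}\le4,\qquad\|\alpha\|_{\ell^1}\le E|x|^q\le4p^{q/2}. \tag{11}$$

*Step 2: from $\alpha$ to the local mass.* Put $\tilde T_l=T_{l-1}+T_l+T_{l+1}$. By (2), $m(x)\le\frac43u^T\tilde T_lu$ on $\Omega_l$. For $2\le s\le4$, Jensen's inequality in an eigenbasis gives $(u^T\tilde T_lu)^{s-1}\le u^T\tilde T_l^{s-1}u$. Therefore

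$$E\big[m(x)^{s-1}1(x\in\Omega_l)\big]\le C\operatorname{tr}(\tilde T_l^{s-1}T_l)\le C\operatorname{tr}\tilde T_l^s\le C'\sum_{|i-l|\le1}\operatorname{tr}T_i^s.$$

The last step uses the triangle inequality for the Schatten norm. Multiplying by $2^{(l+1)qs}$ and summing over $l$ yields

$$E\big[m(x)^{s-1}|x|^{qs}\big]\le C\sum_{l,j}\alpha_{lj}^s. \tag{12}$$

If $q\le4/3$ and $s\ge3$, then $s\ge\gamma$, and (11) and (12) give (b).

For (c), take $s=2$ and $\theta=2-2/q$, so that $\theta+(1-\theta)\gamma=2$. Hölder's inequality and (11) give

$$\sum_{l,j}\alpha_{lj}^2\le\|\alpha\|_{\ell^1}^{\theta}\|\alpha\|_{\ell^\gamma}^{2-\theta}\le16p^{q-1}.\qquad∎$$

**Proof of Lemma 3.2** We bound the bias and the variance separately.

*Bias.* By symmetry, $E(U_1-U_1^\circ)=E[f(x)xx^T]$, where

$$f(x_1)=E\big[\phi(|x_1-x_2|)\,1(\{1,2\}\text{ is deleted})\mid x_1\big].$$

Deletion requires $x_2\sim x_1$, and at most one further point close to $x_1$. For $N\sim\mathrm{Bin}(n-2,m)$ with $m>0$,

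$$\Pr(N\le1)\le2E\frac1{N+1}\le\frac2{(n-1)m}.$$

Consequently,

$$|f(x)|\le\min(m(x),4/n)\le4n^{2/q-2}m(x)^{2/q-1}.$$

Since $q\le4/3$, we have $q'\ge4$. Also, $(2/q-1)q'=q'/q-1$. Lemma 3.1(a), followed by (b) with $s=4/q$, gives

$$E\big[m(x)^{q'/q-1}|x|^{q'}\big]\le(3\sigma_q)^{q'-4}E\big[m(x)^{4/q-1}|x|^4\big]\le(C\sigma_q)^{q'}.$$

Lemma 3.1(d) now bounds the norm of the bias by $C\sigma_q^2n^{2/q-2}$.

*Variance.* Let $Z$ be the sum of $H(x_i,x_j)$ over unordered close pairs with at least one core endpoint. Then $U_1^\circ=2Z/(n(n-1))$. Put $N_i^*=N_i1(N_i\ge3)$.

The variable $(N_i^*)^2$ is bounded both by $\frac32N_i(N_i-1)$ and by $\frac32N_i(N_i-1)(N_i-2)$. Given $x_i$, the count $N_i$ is $\mathrm{Bin}(n-1,m(x_i))$. As $2\le4/q-1\le3$,

$$E[(N_i^*)^2\mid x_i]\le\tfrac32\min\big((nm(x_i))^2,(nm(x_i))^3\big)\le\tfrac32(nm(x_i))^{4/q-1}.$$

This is the purpose of pruning: it removes the term linear in $nm(x_i)$. By Lemma 3.1(b),

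$$\sum_iE\big[(N_i^*)^2|x_i|^4\big]\le C\sigma_q^4n^{4/q}. \tag{13}$$

In particular, $Z$ is square integrable, since $\|Z\|\le4\sum_iN_i^*|x_i|^2$.

Let $Z_l$ be the same sum recomputed without $x_l$, and let $K_l$ be the number of core vertices $i\ne l$ with $x_i\sim x_l$. Removing $x_l$ can only remove pairs from the sum. At most $N_l^*+K_l$ of these pairs contain $l$. Every other removed pair has an endpoint $i$ with $x_i\sim x_l$ and $N_i=3$, so there are at most $2K_l$ of them. By (2), all endpoints involved have norm at most $4|x_l|$. Hence

$$\|Z-Z_l\|\le16|x_l|^2(N_l^*+3K_l).$$

Since $K_l\le N_l$, we have $K_l^2\le(N_l^*)^2+2K_l$. Exchanging the order of summation and using (2) gives

$$\sum_lK_l|x_l|^4\le16\sum_iN_i^*|x_i|^4.$$

It follows that $\sum_l\|Z-Z_l\|^2\le C\sum_i(N_i^*)^2|x_i|^4$.

Because $Z_l$ does not depend on $x_l$, the Efron–Stein inequality [5], applied entrywise, gives

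$$E\|Z-EZ\|^2\le\sum_lE\|Z-Z_l\|^2\le C\sigma_q^4n^{4/q},$$

by (13). Dividing by $\binom n2^2$ and adding the squared bias completes the proof. ∎

**Proof of Lemma 3.3** Suppose that $1\le r\le2$ and $E[m(x)|x|^{2r}]\le b^r$ with $b>0$. Put $\tau^2=n^{2/r}b$ and $\mu=\max(|x|,|y|)$. Then

$$\|H_1\|\le\mu^2\,1(x\sim y),\qquad E[\mu^{2r}1(x\sim y)]\le2b^r.$$

It follows that

$$E\|H_11(\mu>\tau)\|\le\frac{2\tau^2}{n^2},\qquad E\|H_11(\mu\le\tau)\|^2\le\frac{2\tau^4}{n^2}.$$

Given $x$, the conditional mean of $H_11(\mu\le\tau)$ has norm at most $4m(x)|x|^21(|x|\le\tau)$. Apply (3) to this truncated function and the triangle inequality to the remainder. We obtain

$$E\|U_1-EU_1\|\le Cb\,n^{2/r-2}+\frac C{\sqrt n}\Big(E\big[m(x)^2|x|^41(|x|\le\tau)\big]\Big)^{1/2}. \tag{14}$$

If $q\ge4/3$, Lemma 3.1(b) bounds the last term by $C\sigma_{4/3}^2/\sqrt n\le C\sigma_q^2/\sqrt n$.

*The case $q<2$.* By Lemma 3.1(c), we may take $r=q$ and $b=C\sigma_q^2p^{1-1/q}$ with $C\ge1$. The first term of (14) is then of order $\sigma_q^2(p/n^2)^{1-1/q}$.

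If $q<4/3$, note that $\tau^q\ge n\sigma_q^q$. Lemma 3.1(b) with $s=3$ gives

$$E\big[m(x)^2|x|^41(|x|\le\tau)\big]\le C\tau^{4-3q}\sigma_q^{3q}\le C\tau^4/n^3,$$

so the second term of (14) is at most a constant times the first.

When $p>n^2$, we use instead $E\|U_1\|\le E[m(x)|x|^2]\le C\sigma_1^2$, which is Lemma 3.1(c) with $q=1$.

*The case $2\le q\le4$.* Lemma 3.1(a) and $E|x|^2\le p\sigma_q^2$ give

$$E[m(x)|x|^4]\le C\sigma_q^4p^{2-q/2},\qquad E[m(x)|x|^q]\le(3\sigma_q)^q.$$

We may thus use (14) with either $(r,b)=(2,\,C\sigma_q^2p^{1-q/4})$ or $(r,b)=(q/2,\,9\sigma_q^2)$. The smaller of the two bounds is the asserted one. ∎

## 7 Conclusion

For the usual kernels, root-n convergence of the manifold regularization holds with a moment of order 4/3 instead of 4, and this order cannot be lowered. Deleting at most $n$ edges makes the rate independent of the dimension and minimax optimal for every order $1<q\le4$. Without the deletion, the threshold for a dimension-free root-n rate is 8/3.

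As in [4], the bounds concern the absolute error from the population matrices of the chosen kernel. They do not address the bias as the bandwidth shrinks, and the SIR term of (1) keeps its own moment requirements.

## References

[1] Abdalla, P. & Zhivotovskiy, N. (2022) Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

[2] Belkin, M., Niyogi, P. & Sindhwani, V. (2006) Manifold regularization: a geometric framework for learning from labeled and unlabeled examples. *Journal of Machine Learning Research*, 7.

[3] Bennett, G., Dor, L.E., Goodman, V., Johnson, W.B. & Newman, C.M. (1977) On uncomplemented subspaces of $L_p$, $1<p<2$. *Israel Journal of Mathematics*, 26.

[4] Bian, W. & Tao, D. (2009) Manifold regularization for SIR with rate root-n convergence. *Advances in Neural Information Processing Systems 22*.

[5] Boucheron, S., Lugosi, G. & Massart, P. (2013) *Concentration Inequalities*. Oxford University Press.

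[6] Cheng, X. & Wu, N. (2021) Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. arXiv:2101.09875.

[7] Diestel, J., Jarchow, H. & Tonge, A. (1995) *Absolutely Summing Operators*. Cambridge University Press.

[8] Divol, V. (2026) Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.

[9] Ester, M., Kriegel, H.-P., Sander, J. & Xu, X. (1996) A density-based algorithm for discovering clusters in large spatial databases with noise. *KDD*.

[10] García Trillos, N., Li, C. & Venkatraman, R. (2025) Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.

[11] Giné, E. & Zinn, J. (1992) Marcinkiewicz type laws of large numbers and convergence of moments for U-statistics. *Probability in Banach Spaces 8*. Birkhäuser.

[12] He, X., Cai, D. & Min, W. (2005) Statistical and computational analysis of locality preserving projection. *ICML*.

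[13] Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19.

[14] Koroljuk, V.S. & Borovskich, Yu.V. (1994) *Theory of U-Statistics*. Kluwer.

[15] Li, K.-C. (1991) Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86.

[16] Minsker, S. & Wei, X. (2020) Robust modifications of U-statistics and applications to covariance estimation problems. *Bernoulli*, 26.

[17] Tikhomirov, K. (2018) Sample covariance matrices of heavy-tailed distributions. *International Mathematics Research Notices*.

[18] Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press.
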